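# The Optimal Approximation Ratio for Learning Parameter-Advising Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor runs a sequence aligner under $k$ parameter choices and returns an alignment whose estimated accuracy is within a tolerance $\epsilon$ of the highest. Advisor Set is the problem of selecting these $k$ choices from training data. DeBlasio and Kececioglu showed that it is NP-complete, and gave a greedy algorithm with stated approximation ratio $\ell/k$ for any constant $\ell$.

We prove that for every tolerance $0<\epsilon<1$ the approximation threshold of Advisor Set is exactly $2/k$. This ratio is attainable in polynomial time, while $(2+\delta)/k$ is NP-hard for every constant $\delta>0$. The ratio $\ell/k$ is in fact false at positive tolerance, and we determine the true ratio of the greedy algorithm. At tolerance zero the ratio $\ell/k$ is valid, and we improve it. For every $\ell\ge 11$ and large enough $k$ we obtain a strictly better ratio with a smaller exponent in the running time. For $k\ge76\ell$ we obtain ratio $(1.06\,\ell-8)/k$ within the running time of the greedy algorithm.

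**Index Terms**—Multiple sequence alignment, parameter advising, approximation algorithms, hardness of approximation.

## 1 Introduction

No single setting of an aligner's parameters suits all inputs. An advisor therefore tries several settings and consults an accuracy estimator to decide among the resulting alignments. Because estimators are imperfect, the standard model treats nearly equal estimates as tied, and breaks the tie at random. This has a side effect: a setting that produces a poor alignment can still help, by raising the top estimate enough to push other poor alignments out of the tie.

As an example, take four parameter choices and tolerance $0.1$. For each ordered pair $(j,j')$ of distinct choices, create a benchmark on which $j$ has accuracy 1 and estimate $0.1$, choice $j'$ has accuracy 0 and estimate $0.2$, and the other two choices have accuracy and estimate 0. An advisor with all four choices has average accuracy $1/2$. With three choices it has only $1/3$, and with fewer it has $1/4$. So three quarters of the choices cannot recover three quarters of the accuracy.

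We show that this effect determines how well advisor sets can be approximated at positive tolerance. We also show that at tolerance zero, where the effect is absent, the known algorithm can be improved.

### 1.1 Related work

Parameter advising originates with Wheeler and Kececioglu [1]. DeBlasio and Kececioglu [2] formulated Advisor Set and proved it NP-complete. Their main theorem states that procedure `Greedy`, which finds the best set of at most $\ell$ choices and then augments it, has ratio $\ell/k$. We know of no later improvement or correction of this theorem.

At tolerance zero, Advisor Set resembles assortment optimization under ranking preferences. Aouad, Farias, Levi, and Segev [3] proved that problem hard to approximate by a reduction from Independent Set, and we borrow their idea of letting a vertex's neighbors displace it. Combined with the hardness of Independent Set [4], [5], that idea rules out ratio $k^{\delta}/k$ for every $\delta>0$. It does not separate $2/k$ from $\ell/k$, and it cannot, since it applies equally at tolerance zero.

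Our reduction also uses the probabilistically checkable proofs of Dinur et al. [6], [7]. It represents a verifier by its accepting views, as in Feige et al. [8]. It decodes short lists of symbols by random choice, as in Dinur and Safra [9]. Its intermediate problem is a relative of Red-Blue Set Cover [10].

Speeding up exhaustive search through triangle detection is due to Nešetřil and Poljak [11] and Williams [12]. Fischer, Künnemann, and Redžić [13] apply maximum-weight triangles to exact coverage problems, where, as here, a triangle's weight can underestimate the objective. What we add is a bound on this underestimate that yields an approximation guarantee.

### 1.2 Our contributions

Our main result is that for every fixed $0<\epsilon<1$, the best constant $c$ for which ratio $c/k$ is achievable in polynomial time is $c=2$, unless P = NP (Theorems 1 and 4). We also show that the ratio of `Greedy` at these tolerances, for $2\le\ell\le k$, is exactly

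$$\rho(\ell,k)\;:=\;\frac{\ell(\ell-1)+2(k-\ell)}{k(k-1)}\;=\;\frac2k+\frac{(\ell-1)(\ell-2)}{k(k-1)}\tag{1}$$

(Theorems 1 and 2). This is less than $\ell/k$ whenever $3\le\ell<k$. Thus Theorem 1 of [2] fails at positive tolerance, and unless P = NP no other polynomial-time algorithm can restore it. The experimental findings of [2] do not depend on that theorem.

At $\epsilon=0$, the tolerance that generally performed best in those experiments, `Greedy` has ratio exactly $\ell/k$. Here we give an algorithm that is both faster and better in ratio once $\ell\ge11$ and $k$ is large (Theorem 3 and Corollary 1). This gain is theoretical, since it relies on fast matrix multiplication.

### 1.3 Plan of the paper

Section 2 defines the problem. Section 3 gives the exact analysis of `Greedy`, followed by the new algorithm. Section 4 proves the hardness result, and Section 5 closes with open questions.

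## 2 Learning Optimal Advisor Sets

We use the formulation of [2]. There are $n$ benchmarks, with nonnegative weights $w_i$ summing to 1, and a universe $U$ of $m$ parameter choices. On benchmark $i$, choice $j$ produces an alignment with true accuracy $a_{ij}\in[0,1]$ and *estimate* $e_{ij}\in[0,1]$. All numbers are rational.

In [2] each estimate is a given convex combination of $d$ feature values. Any table of estimates arises this way with $d=1$, and in general the table can be computed in $O(dnm)$ time, so we treat it as the input. Running times count arithmetic operations, and logarithms are base 2.

Given a set $P\subseteq U$, the advisor picks on benchmark $i$ a uniformly random member of

$$\mathcal O_i(P)\;=\;\Big\{j\in P\;:\;e_{ij}\ge\max_{j'\in P}e_{ij'}-\epsilon\Big\}.$$

Its expected accuracy is

$$f(P)\;=\;\sum_i\ \sum_{j\in\mathcal O_i(P)}\frac{w_i\,a_{ij}}{|\mathcal O_i(P)|},\qquad f(\emptyset)=0.$$

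**Definition 1 (Advisor Set).** Given the weights, accuracies, and estimates, a tolerance $\epsilon\ge0$, and an integer $k\ge1$, find a set $P\subseteq U$ of size at most $k$ that maximizes $f(P)$.

Throughout, $P^*$ denotes an optimal set. An algorithm has *ratio* $\alpha$ if it always returns a feasible set of value at least $\alpha f(P^*)$. When $\epsilon\ge1$, the value of a set is the mean value of its singletons, so the best singleton is optimal. We therefore assume $\epsilon<1$.

## 3 Approximation Algorithms for Learning Advisor Sets

### 3.1 Arbitrary tolerance

Procedure `Greedy`$(\ell,k)$ of [2] first finds the best set of size at most $\ell$ by exhaustive search, which for constant $\ell$ takes $\Theta(nm^\ell)$ time. It then repeatedly adds the best single choice until reaching size $k$, and returns the best set it has seen.

**Theorem 1 (Ratio at Arbitrary Tolerance).** For $2\le\ell\le k$ and every tolerance, `Greedy` has ratio at least $\rho(\ell,k)$. In particular, ratio $2/k$ is achievable in $O(nm^2)$ time.

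*Proof:* As in [2], we average over subsets of the optimum. We separate the subsets that retain a benchmark's top estimate from those that lose it.

Let $h=|P^*|$. If $h\le\ell$, exhaustive search finds an optimum. Otherwise let $Q$ be a uniformly random $\ell$-subset of $P^*$. Fix a benchmark $i$, let $r=|\mathcal O_i(P^*)|$, and let $j^*\in P^*$ have the highest estimate on $i$. Fix $j\in\mathcal O_i(P^*)$, and let $p$ be the probability that the advisor using the random set $Q$ picks $j$ on benchmark $i$.

If $j^*\in Q$, then $\mathcal O_i(Q)=Q\cap\mathcal O_i(P^*)$, which has size at most $r$. Hence for $j=j^*$,

$$p\;\ge\;\frac{\ell}{h}\cdot\frac1r\;\ge\;\frac{\rho(\ell,h)}{r}.$$

Now suppose $j\ne j^*$, so that $r\ge2$. If $Q$ contains $j$ but not $j^*$, then $j$ still lies in $\mathcal O_i(Q)$, which has size at most $\ell$. Therefore

$$p\;\ge\;\frac{\ell(\ell-1)}{h(h-1)}\cdot\frac1r+\frac{\ell(h-\ell)}{h(h-1)}\cdot\frac1\ell\;\ge\;\frac{\rho(\ell,h)}{r}.$$

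Multiply by $w_ia_{ij}$ and sum over all $i$ and $j\in\mathcal O_i(P^*)$. The omitted terms of $f(Q)$ are nonnegative, so

$$\mathbb E\,f(Q)\;\ge\;\rho(\ell,h)f(P^*)\;\ge\;\rho(\ell,k)f(P^*).$$

Exhaustive search alone finds a set of at least this value. □

The next theorem and the reduction in Section 4 use the same four estimate values. For $0<\epsilon<1$, put $x=\min\{\epsilon,(1-\epsilon)/2\}$. Then

$$0<x\le\epsilon\qquad\text{and}\qquad x+\epsilon<1.\tag{2}$$

So estimate $x$ is within tolerance of both $0$ and $x+\epsilon$, while $x+\epsilon$ eliminates $0$, and $1$ eliminates $x$.

**Theorem 2 (Tightness for Greedy).** For every $0<\epsilon<1$ and $2\le\ell\le k$, the ratio of `Greedy` is no greater than $\rho(\ell,k)$.

*Proof:* Take $U=\{0,1,\dots,k\}$ and a rational $0<\delta<1$. For each ordered pair $(j,j')$ of distinct elements of $\{1,\dots,k\}$, create an equally weighted benchmark on which

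- choice $j$ has estimate $x$ and accuracy 1,
- choice $j'$ has estimate $x+\epsilon$ and accuracy 0,
- choice $0$ has estimate 1 and accuracy $a_0:=(\rho(\ell,k)+\delta)/2$, and
- every other choice has estimate and accuracy 0.

Let $P\subseteq\{1,\dots,k\}$ have size $h\ge1$. By (2), its expected accuracy on benchmark $(j,j')$ is $1/2$ if it contains both $j$ and $j'$. It is $1/h$ if $P$ contains $j$ but not $j'$, and 0 otherwise. Thus

$$f(P)\;=\;\frac{h(h-1)/2+(k-h)}{k(k-1)}\;=\;\frac{\rho(h,k)}2.$$

This equals $1/2$ for $h=k$, and is less than $a_0$ for $h\le\ell$.

A set containing choice 0 never picks an alignment of accuracy 1, so its value is at most $a_0=f(\{0\})$. Exhaustive search therefore selects a set containing 0, and no augmentation improves it. The ratio on this instance is at most $2a_0=\rho(\ell,k)+\delta$, and $\delta$ is arbitrary. □

The gap in the proof in [2] is the exchange of summations that follows its inequality (9), where the condition $j\in Q$ is dropped. For the example $\ell=5$, $k=10$ discussed there, the ratio at positive tolerance is $1/3$ rather than $1/2$.

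### 3.2 Tolerance zero

For the rest of this section $\epsilon=0$. Define the *share* of a choice $j\in P$ by

$$g_j(P)\;=\;\sum_{i\,:\,j\in\mathcal O_i(P)}\frac{w_i\,a_{ij}}{|\mathcal O_i(P)|},$$

so that $f(P)=\sum_{j\in P}g_j(P)$.

**Lemma 1 (Structure of Shares).** For each $j$ there are numbers $\mu_j(B)\ge0$, indexed by sets $B\subseteq U-\{j\}$, such that for every $P$ containing $j$,

$$g_j(P)\;=\;\sum_{B\,:\,B\cap P=\emptyset}\mu_j(B).\tag{3}$$

Consequently, whenever $j\in X$,

$$g_j(X\cup Y\cup Z)\;\ge\;g_j(X\cup Y)+g_j(X\cup Z)-g_j(X).\tag{4}$$

*Proof:* On each benchmark, rank $U$ by estimate, breaking ties by a uniformly random order. The highest-ranked member of $P$ is uniform on $\mathcal O_i(P)$. Let $\mu_j(B)$ be the sum over $i$ of $w_ia_{ij}$ times the probability that $B$ is exactly the set ranked above $j$ on benchmark $i$. This gives (3). Inequality (4) follows term by term, because $uvw\ge uv+uw-u$ for $u,v,w\in\{0,1\}$. □

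By (3), deleting choices never lowers the remaining shares. Keeping the $\ell$ largest shares of $P^*$ shows that ratio $\ell/k$ does hold for `Greedy` at $\epsilon=0$. Theorem 2 of [2] shows that `Greedy` achieves no more.

To do better, we maximize a lower bound on $f$ that can be searched faster than $f$ itself. Fix integer constants $s,t\ge1$, and put

$$L=t+3s,\qquad \tau=t/s,\qquad \kappa_0=\frac{\tau^\tau}{2^\tau(\tau+1)^{\tau+1}}.$$

Consider a *core* $C$ of size $t$ and three *groups* $Q_1,Q_2,Q_3$ of size $s$, all pairwise disjoint. Write $X_p=C\cup Q_p$ and $X_{pq}=X_p\cup X_q$. Partition their union into $J_1=C\cup Q_1$, $J_2=Q_2$, and $J_3=Q_3$. For $p<q$ define

$$\Phi_{pq}\;=\;\sum_{j\in J_p\cup J_q}g_j(X_{pq})\;-\;\frac12\sum_{j\in J_p}g_j(X_p)\;-\;\frac12\sum_{j\in J_q}g_j(X_q),$$

and let $\Phi=\Phi_{12}+\Phi_{13}+\Phi_{23}$. If $\{p,q,q'\}=\{1,2,3\}$, a choice $j\in J_p$ contributes

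$$g_j(X_{pq})+g_j(X_{pq'})-g_j(X_p)\tag{5}$$

to $\Phi$. So by (4),

$$\Phi\;\le\;f(C\cup Q_1\cup Q_2\cup Q_3).\tag{6}$$

For a fixed core, $\Phi_{pq}$ depends only on $Q_p$ and $Q_q$. Let $G_C$ be the tripartite graph in which each part consists of all $s$-subsets of $U-C$, and disjoint subsets in parts $p$ and $q$ are joined by an edge of weight $\Phi_{pq}$. The weight of a triangle in $G_C$ is then $\Phi$.

The procedure below uses a fixed rational $0<\delta\le\kappa_0$. It also uses *dummy* choices, which have accuracy 0 and estimate $-1$ on every benchmark. Adding or removing dummies does not change the value of a set, and Lemma 1 holds with them present. We assume some singleton has positive value, since otherwise $f$ is identically zero.

> **procedure** `Triangle`$(s,t)$ **begin**
> &emsp;Add $L$ dummy choices to $U$.
> &emsp;Find the best set $P$ of size at most $t+2s$, and let $V:=f(P)$.
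> &emsp;**for** each $C\subseteq U$ of size $t$ **do begin**
> &emsp;&emsp;Build $G_C$, rounding weights down to multiples of $\delta V/3$.
> &emsp;&emsp;Find a triangle $Q_1,Q_2,Q_3$ of maximum rounded weight.
> &emsp;&emsp;$P':=C\cup Q_1\cup Q_2\cup Q_3$
> &emsp;&emsp;**if** $f(P')>f(P)$ **then** $P:=P'$
> &emsp;**end**
> &emsp;**output** $P$ with its dummies removed
> **end**

Let $\omega$ be an exponent for which $M\times M$ Boolean matrices can be multiplied in $O(M^\omega)$ time. By [14] we may take $\omega=2.372$.

**Theorem 3 (Improved Ratio at Tolerance Zero).** For $\epsilon=0$ and $k>L$, procedure `Triangle` runs in $O(nm^{t+2s}+m^{t+\omega s})$ time and has ratio

$$\frac{L}{k}\cdot\frac1{1+(\tau+3)\kappa},\qquad\text{where}\quad\kappa=\kappa_0\left(\frac{k+L}{k-L}\right)^{\tau+1}.$$

*Proof:* The idea is to evaluate $\Phi$ on a random part of the optimum. Some terms of (3) contribute negatively to its expectation. We show that any such term contributes much more, and positively, to the value of a single group, which exhaustive search examines.

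Let $F$ be the value of the output. Rounding lowers a triangle's weight by at most $\delta V$. So by (6), every core and three groups satisfy $F\ge\Phi-\delta V$. As $F\ge V$,

$$\Phi\le(1+\delta)F\qquad\text{and}\qquad f(Q_1)\le F.\tag{7}$$

Pad $P^*$ with dummies to size exactly $k$, and draw $C,Q_1,Q_2,Q_3$ as uniformly random disjoint subsets of $P^*$ of the required sizes. A draw uses at most $L$ dummies, and dummies are interchangeable, so (7) holds for every draw.

Fix $j\in P^*$ and $B\subseteq U-\{j\}$, and let $b=|B\cap P^*|$. Let $y_b(h)$ be the probability that a random $h$-subset of $P^*$, conditioned to contain $j$, avoids $B$. Given that $j\in J_p$, each of the three sets in (5) is such a conditioned random subset. Hence by (3),

$$\mathbb E\,\Phi=\frac Lk\sum_{j\in P^*}\sum_B\mu_j(B)\big(2y_b(t+2s)-y_b(t+s)\big),\tag{8}$$

$$\mathbb E\,f(Q_1)=\frac sk\sum_{j\in P^*}\sum_B\mu_j(B)\,y_b(s).\tag{9}$$

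We claim that for every $b$,

$$y_b(t+s)-2y_b(t+2s)\;\le\;\kappa\,y_b(s).\tag{10}$$

Write $(\cdot)_+$ for the positive part. Drawing elements one at a time gives

$$y_b(h+1)=y_b(h)\Big(1-\frac b{k-h}\Big)_+.$$

Put $z=b/k<1$, $u=(1-z)^s$, and $\xi=L/(k-L)$. For $h\le L$, the factor in this recurrence lies between $(1-z-\xi z)_+$ and $1-z$. Therefore

$$y_b(t+s)\le u^\tau y_b(s)\qquad\text{and}\qquad y_b(t+2s)\ge(1-z-\xi z)_+^s\;y_b(t+s).$$

The function $z\mapsto(1-z)_+^s$ is convex, so

$$(1-z-\xi z)_+^s\;\ge\;u-\xi\,sz(1-z)^{s-1}\;\ge\;u-\xi,$$

where the last step holds because $sz(1-z)^{s-1}$ is a binomial probability. The left side of (10) is thus at most $u^\tau(1+2\xi-2u)_+\,y_b(s)$. Over $u\ge0$, the coefficient of $y_b(s)$ is maximized at $u=\tau(1+2\xi)/(2\tau+2)$. There it equals $\kappa_0(1+2\xi)^{\tau+1}=\kappa$, which proves (10).

Now add $\kappa L/s=(\tau+3)\kappa$ times equation (9) to equation (8). By (10), every $\mu_j(B)$ receives a nonnegative coefficient. When $b=0$ we have $y_b\equiv1$, so the coefficient is $(1+\kappa)L/k$. By (3), the $\mu_j(B)$ with $b=0$ sum to $f(P^*)$. Using (7),

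$$\big(1+\delta+(\tau+3)\kappa\big)F\;\ge\;(1+\kappa)\frac Lk\,f(P^*).$$

Since $\delta\le\kappa$, the factor on the left is at most $(1+\kappa)(1+(\tau+3)\kappa)$, and the ratio follows.

For the running time, exhaustive search and computing all edge weights take $O(nm^{t+2s})$ time. Each of the three sums defining $\Phi_{pq}$ lies in $[0,V]$, so the rounded weights take $O(1/\delta)=O(1)$ values. For each core and each triple of values, one Boolean product of matrices of dimension $O(m^s)$ finds an edge lying in a triangle with those three weights, if there is one. A scan then finds the third vertex. This takes $O(m^{t+\omega s})$ time in total. □

**Corollary 1 (Comparison with Greedy).** Let $\epsilon=0$ and let $\ell\ge11$ be a constant.

- (a) For all sufficiently large $k$, a ratio strictly greater than $\ell/k$ is achievable in $O(nm^{\ell-1/4})$ time.
- (b) For $k\ge76\ell$, ratio $(1.06\,\ell-8)/k$ is achievable in $O(nm^\ell)$ time.
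- (c) For $k\ge72(\ell+8)$, ratio $\ell/k$ is achievable in $O(nm^{0.94\ell+8})$ time.

*Proof:* For (a), take $s=2$ and $t=\ell-5$. Then $L=\ell+1$, $\tau\ge3$, and $t+\omega s<\ell-1/4$. The ratio exceeds $\ell/k$ exactly when $\ell(\tau+3)\kappa<1$. Since $(\tau/(\tau+1))^\tau$ is decreasing,

$$\ell(\tau+3)\kappa_0\;\le\;\frac{27}{64}\cdot\frac{2\tau+5}{2^\tau}\cdot\frac{\tau+3}{\tau+1}.$$

The right side is decreasing for $\tau\ge3$, and is below $0.88$ at $\tau=3$. As $\kappa\to\kappa_0$ when $k\to\infty$, part (a) follows.

For the other parts take $t=5s$, so $L=8s$ and $t+\omega s=7.372\,s$. If $k\ge70L=560s$, then

$$(\tau+3)\kappa\;\le\;8\cdot\frac{5^5}{2^5\,6^6}\Big(\frac{71}{69}\Big)^6\;<\;0.02,$$

so the ratio is at least $8s/(1.02\,k)$. Taking $s=\lfloor\ell/7.372\rfloor$ gives (b), and taking $s=\lceil1.02\,\ell/8\rceil$ gives (c). □

A recent preprint [15] bounds the matrix multiplication exponent by $9/4$. With that bound, and $k$ a large enough multiple of $\ell$, the constants $1.06$ and $0.94$ become $1.08$ and $0.925$. Nothing else here depends on it.

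## 4 Complexity of Approximating Optimal Advisor Sets

We now show that at positive tolerance the constant 2 in Theorem 1 cannot be raised. We use two published results.

**Fact 1 (Independent Set; Zuckerman [5], derandomizing Håstad [4]).** For every constant $0<\theta<1/2$, a 3-CNF formula can be mapped in polynomial time to a graph on $\nu\ge2$ vertices. The graph's independence number is at least $\nu^{1-\theta}$ if the formula is satisfiable, and at most $\nu^\theta$ otherwise.

**Fact 2 (Low-Error Verifiers; [6], in the form of [7, Corollary 1.6]).** For every constant $0<\beta<1$, every language in NP has a polynomial-time verifier with the following behavior on inputs of length $N$. It uses $O(\log N)$ random bits, and makes $O((\log N)^\beta)$ nonadaptive queries to a proof over an alphabet $\Sigma$ of size $2^{O((\log N)^{1-\beta})}$. On a yes-instance, some proof is always accepted. On a no-instance, every proof is accepted with probability at most $N^{-\Omega(1)}$.

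Our instances have two kinds of parameter choices. *Vertices* come from Fact 1 and produce the accurate alignments. *Helpers* come from Fact 2 and play the role of $j'$ in Theorem 2. Without helpers, the accuracy of the vertices is diluted by ties. The next lemma makes useful helpers hard to find.

A *test* on a set $Y$ is a pair $(H,B)$ of subsets of $Y$. A set $S\subseteq Y$ *passes* the test if it meets $H$ and avoids $B$. It passes *exactly* if in addition $|S\cap H|=1$.

**Lemma 2 (Hardness of Passing Tests).** For every $0<\beta<1$ there is an integer $D\ge1$ with the following property. Given a 3-CNF formula $\varphi$ and a sufficiently large integer $N\ge|\varphi|$, one can construct in time polynomial in $N$ a set $Y$, a list of tests on $Y$, and an integer $R\le N^D$, such that

- if $\varphi$ is satisfiable, some set of size $R$ passes exactly at least a fraction $1-\eta$ of the tests, where $\eta=2^{-\Omega((\log N)^{1-\beta})}$, and
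- otherwise, every subset of $Y$ passes at most a fraction $2/N$ of the tests.

*Proof:* Each test asks for an accepting view of a verifier, and forbids a sparse random set of symbols. A set of views that comes from one proof rarely uses a forbidden symbol, whereas a set that mixes many symbols at one position almost always does.

Pad $\varphi$ to length $N$ and apply Fact 2. Repeat the verifier a constant number of times so that its error is at most $N^{-5}$. For a suitable integer constant $D$, it has $R\le N^D$ equally likely random strings, and on string $r$ it reads a set $I_r$ of at most $q:=\lceil D(\log N)^\beta\rceil$ positions. A *view* is a pair $(r,\pi)$, where $\pi:I_r\to\Sigma$ makes the verifier accept on $r$. Let $Y$ be the set of all views.

Put $W=2^{\lceil(\log N)/q\rceil}$. For large $N$ we have $q\le\log N$, and so

$$N\;\le\;W^q\;\le\;N^2.\tag{11}$$

Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max\{|\Sigma|,W\}$ elements. Regard $\Sigma$ as a subset of $\mathbb F$, and fix $Z\subseteq\mathbb F$ of size $|\mathbb F|/W$.

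There is one test for each string $r$ and each $q$-tuple of affine maps $h_1,\dots,h_q:\mathbb F\to\mathbb F$, constant maps included. Call a symbol $\sigma$ *forbidden* if $h_p(\sigma)\in Z$ for some $p$. In this test,

- $H$ consists of the views with random string $r$, and
- $B$ consists of all views, with any random string, that assign a forbidden symbol to a position in $I_r$.

There are at most $R|\Sigma|^q$ views and $R|\mathbb F|^{2q}$ tests. Since $q\log|\mathbb F|=O(\log N)$, the construction takes polynomial time. Recall that the values of a random affine map at distinct points are uniform and pairwise independent.

Suppose $\varphi$ is satisfiable, and let $S$ consist of the $R$ views of an always-accepted proof. Then $|S\cap H|=1$ in every test. Moreover, $S$ meets $B$ only if one of the at most $q$ proof symbols on $I_r$ is forbidden. By a union bound, this happens in at most a fraction $\eta:=q^2/W$ of the tests, and $\eta$ has the claimed size.

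Now suppose $\varphi$ is unsatisfiable, and let $S\subseteq Y$ be arbitrary. For each position $v$, let $\Lambda(v)$ be the set of symbols assigned to $v$ by views in $S$. Tests whose string has no view in $S$ are failed. Among the other strings, call $r$ *short* if $|\Lambda(v)|\le W^2$ for all $v\in I_r$, and *long* otherwise.

Form a proof by picking independently a uniform symbol from each nonempty $\Lambda(v)$, and filling the other positions arbitrarily. On a short string, this proof agrees with a view in $S$, and is therefore accepted, with probability at least $W^{-2q}\ge N^{-4}$. The verifier's error is at most $N^{-5}$, so at most a fraction $1/N$ of all strings are short.

For a long string $r$, fix $v\in I_r$ with $|\Lambda(v)|>W^2$. The number of symbols in $\Lambda(v)$ that one random affine map sends into $Z$ has mean greater than $W$, and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/W$. Set $S$ avoids $B$ only if it is zero for all $q$ maps, which by (11) has probability at most $1/N$.

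Adding the short and long cases gives the bound $2/N$. □

**Theorem 4 (Optimal Inapproximability).** Fix a rational tolerance $0<\epsilon<1$ and a constant $0<\gamma<1$. Unless P = NP, no polynomial-time algorithm for Advisor Set with tolerance $\epsilon$ achieves ratio

$$\frac{2+2^{-(\log k)^{1-\gamma}}}{k}\tag{12}$$

for all sufficiently large $k$. In particular, none achieves $(2+\delta)/k$ for a constant $\delta>0$. This holds with a single feature, uniform weights, accuracies in $\{0,1\}$, and four estimate values. It holds even if the algorithm may output a set of any size.

*Proof:* We reduce from 3-SAT. Let $\varphi$ be a formula, which we may assume is sufficiently long. Take $D$ from Lemma 2 with $\beta=\gamma/2$, and apply Fact 1 with $\theta=1/(2D+2)$ to get a graph $G$ on $\nu$ vertices.

We may assume $\nu^\theta\ge|\varphi|$. Otherwise replace $G$ by its least lexicographic power that satisfies this inequality. That power has polynomial size. It also retains the gap of Fact 1, because both the vertex count and the independence number are multiplicative under lexicographic products.

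Set

$$A=\lfloor\nu^\theta\rfloor,\qquad N=A^2,\qquad K=A^{2D+1}.$$

If $\varphi$ is satisfiable, $G$ has an independent set of size $K$. Otherwise it has none larger than $A$. Apply Lemma 2 to $\varphi$ and $N$, obtaining $Y$, the tests, and $R\le A^{2D}=K/A$.

The universe $U$ is the disjoint union of the vertices of $G$ and the helpers $Y$. The cardinality bound is $k=K+R$. For each vertex $j$ and each test $(H,B)$ there is one benchmark, and all benchmarks have equal weight. On this benchmark, choice $j$ has accuracy 1 and every other choice has accuracy 0. With $x$ as in (2), the estimate of choice $u$ is

$$\begin{cases}1,&u\in B,\text{ or }u\text{ is a neighbor of }j;\\ x+\epsilon,&u\in H-B;\\ x,&u=j;\\ 0,&\text{otherwise.}\end{cases}$$

Consider any nonempty $P\subseteq U$. Let $S=P\cap Y$, and let $I$ be the set of vertices in $P$ that have no neighbor in $P$. Note that $I$ is independent. By (2), the expected accuracy of $P$ on the benchmark for $j$ and $(H,B)$ is given by three cases.

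1. If $j\notin I$, or $S$ meets $B$, then $j$ is absent or eliminated. The accuracy is 0.
2. If $j\in I$ and $S$ passes the test, the advisor picks from $\{j\}\cup(S\cap H)$. The accuracy is at most $1/2$, with equality when $S$ passes exactly.
3. If $j\in I$ and $S$ avoids both $H$ and $B$, the top estimate is $x\le\epsilon$, so the advisor picks from all of $P$. The accuracy is $1/|P|$.

Suppose $\varphi$ is satisfiable. Take an independent set of size $K$ together with the $R$ helpers from Lemma 2. This set has size $k$, so by case 2,

$$\nu\,f(P^*)\;\ge\;\frac{K(1-\eta)}2.\tag{13}$$

Suppose $\varphi$ is unsatisfiable. Then $|I|\le A$, and $S$ passes at most a fraction $2/N$ of the tests. Since also $|I|\le|P|$, every nonempty $P$, of any size, satisfies

$$\nu\,f(P)\;\le\;|I|\left(\frac2N\cdot\frac12+\frac1{|P|}\right)\;\le\;\frac1A+1.\tag{14}$$

As $k\le(1+1/A)K$, the bound in (14) divided by the bound in (13) is at most

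$$\frac2k\cdot\frac{(1+1/A)^2}{1-\eta}.$$

Both $\log A$ and $\log N$ are $\Theta(\log k)$, so this is at most

$$\frac{2+2^{-\Omega((\log k)^{1-\gamma/2})}}{k}.$$

For sufficiently long $\varphi$, this is strictly less than (12). An algorithm with ratio (12) would therefore return a set with $\nu f(P)>1+1/A$ precisely when $\varphi$ is satisfiable. The instance has size polynomial in $|\varphi|$, so this decides 3-SAT in polynomial time. □

## 5 Conclusion

The approximability of Advisor Set depends sharply on the tolerance. For every $0<\epsilon<1$, trying all singletons and pairs gives ratio $2/k$, and the constant 2 is the best possible unless P = NP. At $\epsilon=0$, every constant multiple of $1/k$ is attainable. For $\ell\ge11$ and large $k$, the ratio $\ell/k$ can even be exceeded in less time than it takes to enumerate sets of size $\ell$.

### 5.1 Further research

We have not determined the best running-time exponent for ratio $\ell/k$ at tolerance zero. Under the Gap Exponential Time Hypothesis it is at least linear in $\ell$. To see this, use one benchmark per vertex $j$ of a graph, on which only $j$ is accurate, with estimate 1 for the neighbors of $j$, estimate $1/2$ for $j$, and 0 elsewhere. Then $\nu f(P)$ counts the vertices of $P$ with no neighbor in $P$. Ratio $\ell/k$ thus finds an independent set of size $\ell$ whenever one of size $k$ exists, which under that hypothesis needs time $m^{\Omega(\ell)}$ [16]. It remains open whether the exponent $0.94\,\ell$ can be lowered to $\omega\ell/3$, the exponent known for finding independent sets of size $\ell$.
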